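\documentclass[review]{elsarticle}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\biboptions{sort&compress}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}
\newtheorem{alg}{Algorithm}
\newtheorem{Def}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{A Count Sketch Block Kaczmarz Method For Solving Consistent Linear Systems at Nearly the Rate of the Best Row Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We use count sketches with logarithmically many rows to select a block of equations with large weighted residual, and obtain an accelerated Kaczmarz-type method that competes with all row scalings at once. Let $\kappa_\star$ be the infimum of the condition numbers of the row scalings of $A$. With high probability and in exact arithmetic, the method solves a consistent system $Ax=b$ to relative error $\varepsilon$ from the row norms of $A$ and $\widetilde O(\kappa_\star\log(1/\varepsilon))$ products with $A$ and $A^T$. The best earlier bound of this kind that we know is cubic in $\kappa_\star$. For a positive definite matrix with known diagonal, $\widetilde O(\sqrt{\chi}\log(1/\varepsilon))$ products suffice, where $\chi$ is the condition number under the best diagonal preconditioner. Up to logarithmic factors, these are the conjugate gradient bounds for the optimally scaled systems. The optimal scaling is neither given nor computed.
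\end{abstract}

\end{frontmatter}

\section{Introduction}
Let
\begin{equation}
\label{sys}
Ax=b
\end{equation}
be a consistent linear system with $A\in\R^{m\times n}$ and $b\in\R^m$. Multiplying the equations by positive numbers does not change the solutions, but it may greatly change the condition number $\kappa(A)$, the ratio of the largest to the smallest nonzero singular value. The corresponding scale-free quantity is
$$\kappa_\star=\inf\{\kappa(DA):\ D\ \text{is a positive diagonal matrix}\}.$$
It is at most the condition number of any subset of the rows with the same rank as $A$. Thus $\kappa_\star$ is small whenever an overdetermined system contains a well-conditioned subsystem of full rank, whatever the other equations are.

Among the randomized and greedy variants \cite{SV,BaiWu} of the Kaczmarz method \cite{Kaczmarz}, the maximal weighted residual Kaczmarz (\texttt{MWRK}) method \cite{DuGao} produces the same iterates for every row scaling. Hence it halves the error in $O(n\kappa_\star^2)$ steps, but each step inspects all residuals. To make the steps cheaper, Zhang and Li \cite{ZhangLi} first compress (\ref{sys}) by a count sketch \cite{CCF} with $O(n^2)$ rows. Their \texttt{CSK} method adds up rows before normalizing them, and its bound is $O(n\kappa^2(A))$ steps. On the other hand, if the best scaling were known, the conjugate gradient (\texttt{CG}) method for the scaled normal equations would halve the error in $O(\kappa_\star)$ passes over $A$. We ask whether this last rate can be reached without knowing the scaling.

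The question has a classical counterpart for a positive definite matrix $M$, where $\chi=\inf_D\kappa(DMD)$ measures the best diagonal preconditioner \cite{FS}. Normalizing the rows of $A$ only guarantees the condition number $\sqrt m\,\kappa_\star$ \cite{Sluis}. The Jacobi preconditioner for $M$ guarantees $\chi^2$, and this order is attained \cite{JLMST}. Jambulapati et al.\ \cite{JLMST,JLMSST} compute nearly optimal scalings in $\widetilde O(\nnz(A)\kappa_\star^3)$ and $\widetilde O(\nnz(M)\chi^{3/2})$ operations, respectively. Here $\nnz$ counts nonzero entries and $\widetilde O$ hides polylogarithmic factors. They obtain near-optimal running times only under the assumption that mixed packing and covering semidefinite programs have a width-independent solver \cite{JLMST}. Methods that learn a preconditioner during the iteration lose a factor $\sqrt n$ \cite{Kunstner} or match the best preconditioner asymptotically \cite{GCYU}.

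In this paper we answer the question affirmatively, up to logarithmic factors, with a count sketch block Kaczmarz (\texttt{CSBK}) method. With high probability it halves the error in $\widetilde O(\nnz(A)\kappa_\star)$ operations for (\ref{sys}), and in $\widetilde O(\nnz(M)\sqrt\chi)$ operations for positive definite systems. Both bounds come from one estimate. If $x_\star$ solves (\ref{sys}), then the output $\bar x$ of $K$ iterations satisfies, with high probability,
$$\|D(A\bar x-b)\|_2\le O\big(\sqrt{\log m}\big)\,\frac{\|DA\|_2\,\|x_0-x_\star\|_2}{K}\qquad\text{for all positive diagonal }D\text{ simultaneously},$$
and each iteration makes polylogarithmically many passes over $A$. The estimate extends to linear inequalities. All results are for exact arithmetic.

Section \ref{sec2} describes the \texttt{CSBK} method and proves this estimate. Section \ref{sec3} derives the bounds for linear systems and compares them with earlier ones.

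\section{The \texttt{CSBK} method}\label{sec2}
We write $A^{(i)}$ for the $i$th row of a matrix and $r^{(i)}$ for the $i$th entry of a vector. The positive part $r_+$, as well as products, quotients, powers and inequalities of vectors, are taken entrywise. We assume that $m\ge2$ and that $A$ has no zero row or column. For $\omega\ge0$ in $\R^m$ and $Y\succeq0$ in $\R^{n\times n}$, put
$$H(\omega)=A^T\diag(\omega)A,\qquad \Gamma(Y)=\big(A^{(i)}Y(A^{(i)})^T\big)_{i=1}^m .$$
Then
\begin{equation}
\label{pair}
\omega^T\Gamma(Y)=\tr(H(\omega)Y)\le\|H(\omega)\|_2\tr Y.
\end{equation}

In this section we treat the more general problem $Ax\le b$, since an equation is a pair of inequalities. A residual $r=Ax-b$ is measured under all row scalings at once by
$$\N(r)=\sup_D\frac{\|Dr_+\|_2}{\|DA\|_2}=\max\Big\{(\omega^Tr_+^2)^{1/2}:\ \omega\ge0,\ \|H(\omega)\|_2\le1\Big\}.$$
Rescaling the inequalities does not change $\N(Ax-b)$. So we divide each inequality by the norm of its row, and assume for the rest of this section that $\|A^{(i)}\|_2=1$. This gives
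\begin{equation}
\label{unit}
\|\omega\|_\infty\le\|H(\omega)\|_2\le\tr H(\omega)=\|\omega\|_1,\qquad \|r_+\|_\infty\le\N(r)\le\|r_+\|_2 .
\end{equation}

\begin{Def}{(Stacked count sketch \cite{CCF,KN}).}
A count sketch is a random matrix with independent columns, each containing a single random sign in a uniformly random position. A stacked count sketch $\mathbf S\in\R^{d\times m}$ consists of $\ell$ independent count sketches with $d/\ell$ rows each, placed one below another and multiplied by $\ell^{-1/2}$.
\end{Def}

Let $q=\lceil\log_2m\rceil+1$. For $s\in\R$ and $c>0$, define
\begin{equation}
\label{fun}
v=\Big(\frac{s_+^2}{c}\Big)^{q-1},\qquad f=\frac{v\,s_+^2}{2q},\qquad y=\frac{\partial f}{\partial s}=v\,s_+,\qquad w=-\frac{\partial f}{\partial c}=\frac{q-1}{2q}\Big(\frac{s_+^2}{c}\Big)^{q}.
\end{equation}
For vectors $s,c\in\R^m$ these functions act entrywise, and $F(s,c)=\sum_if(s^{(i)},c^{(i)})$. The method keeps an accumulated residual $s$ and a vector $c$ of thresholds.

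\begin{alg}
\label{alg1}
The \texttt{CSBK} method for $Ax\le b$
\begin{enumerate}[]
\item \mbox{INPUT:} ~$A$, $b$, initial estimate $x_0$, number of iterations $K\ge1$, failure probability $0<\delta\le\frac12$
\item \mbox{OUTPUT:} ~$\bar x=\frac1K\sum_{k=0}^{K-1}(2x_k-x_{k-1})$
\item \mbox{Initialize:} ~Let $\rho=\|(Ax_0-b)_+\|_\infty$, and return $\bar x=x_0$ if $\rho=0$. Set $x_{-1}=x_0$, $s_0=0$, $c_0=(\rho^2/m)(1,\ldots,1)^T$, $\tau=\rho^2/K$ and $h=1/(2000q)$.
\item For $k=0,1,\ldots,K-1$ do
\item ~~~~Set $s_{k+1}=s_k+A(2x_k-x_{k-1})-b$.
\item ~~~~Compute $c_{k+1}$ by Algorithm \ref{alg2} with input $(s_{k+1},c_k,\tau)$.
\item ~~~~Set $x_{k+1}=x_k-hA^Ty(s_{k+1},c_{k+1})$.
\item End for
\end{enumerate}
\end{alg}

\begin{alg}
\label{alg2}
Selection of the block
\begin{enumerate}[]
\item \mbox{INPUT:} ~$s\in\R^m$, thresholds $c>0$, tolerance $\tau>0$
\item \mbox{OUTPUT:} ~New thresholds $c+\Delta$
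\item \mbox{Initialize:} ~$\Delta=0\in\R^m$ and $T=0$.
\item Repeat the following round
\item ~~~~Let $w=w(s,c+\Delta)$ and $H=H(w)$. Draw a new stacked count sketch $\mathbf S$.
\item ~~~~Compute $Z=H^q\big(\mathbf S\diag(w)^{1/2}A\big)^T$ and $\pi=\Gamma(ZZ^T)$, without forming $H$ or $ZZ^T$.
\item ~~~~(Raise) If $w^T\pi>16\|Z\|_F^2$, let $\theta$ be a median of the entries of $\pi/(c+\Delta)$ with respect to the weights $w^{(i)}\pi^{(i)}$. With $\beta=(2^{1/q}-1)/\theta$, add $\beta\pi$ to $\Delta$ and $\beta\|Z\|_F^2$ to $T$.
\item ~~~~(Shrink) Otherwise, if $T>w^T\Delta+\tau$, multiply $\Delta$ and $T$ by $1-\frac1{2q}$.
\item ~~~~(Stop) Otherwise return $c+\Delta$.
\end{enumerate}
\end{alg}

The sketches are those of Lemma \ref{lemJL} below with $\xi=\delta/(mK)^{C}$, where $C$ is a sufficiently large absolute constant. They have only $d=O(\log(mK/\delta))$ rows.

\begin{rmk}
\label{rmk1}
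For (\ref{sys}) with $r=Ax-b$, the \texttt{MWRK} step is $x-A^T\diag(\omega)r$, where $\omega\ge0$ is a vertex that maximizes $\omega^Tr^2$ subject to $\tr H(\omega)\le1$. Under the weaker constraint $\|H(\omega)\|_2\le1$, the same formula is an averaged block step \cite{Necoara}, and it still lowers the squared error by at least $\omega^Tr^2$. So $\N$ is the block analogue of the maximal weighted residual. Algorithm \ref{alg1} applies a block step with weights $hv$ to the accumulated residual, and Algorithm \ref{alg2} raises the thresholds in the directions where the block is too heavy.
\end{rmk}

\begin{rmk}
\label{rmk2}
Several ingredients are borrowed. Choosing row weights for each step, in place of one global scaling, is an idea of Kelner et al.\ \cite{KLLST}. The outer loop combines smoothing \cite{Nesterov} with the extrapolation of primal-dual methods \cite{CP,WAL}. The raising rounds follow the filters of robust statistics \cite{DHL,DKKLT}, with a trace inequality from \cite{JLT}. Charging failures of smoothness to a potential also appears in \cite{KOS}. The difficulty here is that the sketches determine the weights only up to constant factors, while accelerated methods accumulate such errors. We avoid this by never lowering the thresholds from one iteration to the next, and by enforcing the complementarity condition in (\ref{sel}), which pays for each increase.
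\end{rmk}

The convergence analysis rests on three lemmas. The first is the sparse Johnson--Lindenstrauss lemma at a fixed distortion.

\begin{lem}
\label{lemJL}(\cite{KN})
For $0<\xi<\frac12$ there is a stacked count sketch $\mathbf S$ with $d=O(\log(1/\xi))$ rows such that, for each fixed $z\in\R^m$, the bounds $\frac89\|z\|_2^2\le\|\mathbf Sz\|_2^2\le\frac{10}9\|z\|_2^2$ hold with probability at least $1-\xi$.
\end{lem}

Put $p=2q+1$. We call a round of Algorithm \ref{alg2} \emph{accurate} if
\begin{equation}
\label{acc}
\tfrac89\,\Gamma(H^p)\le\pi\le\tfrac{10}9\,\Gamma(H^p)\qquad\text{and}\qquad\|Z\|_F^2\le\tfrac{10}9\tr H^p .
\end{equation}
Apply Lemma \ref{lemJL} to the vectors $\diag(w)^{1/2}AH^qa$, where $a$ runs over the transposed rows of $A$ and over an orthonormal basis of their span. It shows that, given all earlier rounds, a round is accurate with probability at least $1-2m\xi$.

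The second lemma replaces the usual smoothness inequality. It involves the weights at two points only, and not on the segment between them.

\begin{lem}
\label{lemB}
Let $v,f,y,w$ and $v',f',y',w'$ be the values of (\ref{fun}) at the scalar pairs $(s,c)$ and $(s',c')$, and let $\mathcal D=f-f'-y'(s-s')+w'(c-c')$. Then
$$\mathcal D\ge0\qquad\text{and}\qquad(y-y')^2\le5q\,(v+v')\,\mathcal D.$$
\end{lem}

\begin{pf}
Write $t=s_+$ and $t'=s'_+$. From (\ref{fun}) we have $f'-y's'+w'c'=-\frac12v't'^2$. Since $y's\le y't$, it follows that
$$\mathcal D\ge f+w'c-v't't+\tfrac12v't'^2 .$$
We claim that
\begin{equation}
\label{hel}
f+w'c\ge\frac{t^2}2\Big(v'+\frac{(\sqrt v-\sqrt{v'})^2}{q}\Big).
\end{equation}
This is immediate if $t=0$ or $t'=0$. Otherwise, $e^z\ge1+z$ gives
$$f+w'c=\frac{t^2}{2q}\Big(v+(q-1)\,v'\Big(\frac{v'}{v}\Big)^{1/(q-1)}\Big)\ge\frac{t^2}{2q}\Big(v+(q-1)v'+v'\ln\frac{v'}v\Big),$$
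and $v'\ln(v'/v)=-2v'\ln\sqrt{v/v'}\ge2v'-2\sqrt{vv'}$ yields (\ref{hel}). Therefore
$$2\mathcal D\ge v'(t-t')^2+\frac{t^2}{q}(\sqrt v-\sqrt{v'})^2\ge0 .$$
Finally, $y-y'=v'(t-t')+t(\sqrt v-\sqrt{v'})(\sqrt v+\sqrt{v'})$. By the Cauchy--Schwarz inequality and $q\ge2$,
$$(y-y')^2\le2\mathcal D\big(v'+q(\sqrt v+\sqrt{v'})^2\big)\le(4q+2)(v+v')\mathcal D\le5q(v+v')\mathcal D .$$
\end{pf}

Taking $s=s'$ and summing over the entries, we obtain for vectors $s$ and $c,c'>0$ that
\begin{equation}
\label{conv}
F(s,c')-F(s,c)\le w(s,c')^T(c-c').
\end{equation}

\begin{lem}
\label{lemS}
Let $\Theta\ge2$ satisfy $\|s_+\|_\infty^2\le\Theta\min\{\tau,c^{(1)},\ldots,c^{(m)}\}$. As long as all its rounds are accurate, Algorithm \ref{alg2} performs at most $O(q^3\log(m\Theta))$ rounds. If it stops after accurate rounds only, then $\Delta=\Gamma(Y)$ for some $Y\succeq0$, and $w=w(s,c+\Delta)$ satisfies
\begin{equation}
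\label{sel}
\|H(w)\|_2\le40\qquad\text{and}\qquad\tr Y\le w^T\Delta+\tau .
\end{equation}
\end{lem}

\begin{pf}
Start from $Y=0$, add $\beta ZZ^T$ to $Y$ in a raising round, and multiply $Y$ by $1-\frac1{2q}$ in a shrinking round. Then $\Delta=\Gamma(Y)$ and $T=\tr Y$ at all times. We follow the potential $\Psi=F(s,c+\Delta)+4T$, whose initial value is at most $m\Theta^q\tau$. A prime denotes the value of a quantity after the current round.

\emph{Rounds that do not raise.} In such a round, (\ref{acc}) gives
$$\tfrac89\tr H^{p+1}\le w^T\pi\le16\|Z\|_F^2\le\tfrac{160}9\tr H^p .$$
Since $H$ has rank at most $m$, H\"older's inequality gives $\|H\|_2\tr H^p\le m^{1/(p+1)}\tr H^{p+1}\le2\tr H^{p+1}$. Hence
\begin{equation}
\label{forty}
\|H\|_2\le40 .
\end{equation}
Together with the stopping test, this proves (\ref{sel}). In a shrinking round every entry of $c+\Delta$ is multiplied by at least $1-\frac1{2q}$, so $w'\le(1-\frac1{2q})^{-q}w\le2w$. By (\ref{conv}) and $w^T\Delta<T$,
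\begin{equation}
\label{shr}
\Psi'-\Psi\le\frac{w'^T\Delta}{2q}-\frac{4T}{2q}\le-\frac Tq .
\end{equation}

\emph{Raising rounds.} The median $\theta$ is positive, because only entries with $\pi^{(i)}>0$ have positive weight. The round multiplies $w^{(i)}$ by $(1+\beta\theta_i)^{-q}$, where $\theta_i$ is the $i$th entry of $\pi/(c+\Delta)$. This factor lies in $(0,\frac12]$ if $\theta_i\ge\theta$, and in $[\frac12,1]$ if $\theta_i\le\theta$. Each of these two sets of indices carries at least half of $w^T\pi$, so
$$\tfrac14w^T\pi\le w'^T\pi\le\tfrac34w^T\pi .$$
By (\ref{conv}), the lower bound gives $\Psi'-\Psi\le-\frac\beta4w^T\pi+4\beta\|Z\|_F^2\le0$.

To use the upper bound, let $u_j$ be orthonormal eigenvectors of $H'=H(w')$ with eigenvalues $\lambda_j$. By Jensen's inequality and $H\succeq H'\succeq0$,
$$\tr(H'H^p)=\sum_j\lambda_j\,u_j^TH^pu_j\ge\sum_j\lambda_j(u_j^THu_j)^p\ge\tr H'^{\,p+1}.$$
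Combining this with (\ref{acc}), we get
$$\tr H'^{\,p+1}\le w'^T\Gamma(H^p)\le\tfrac98\cdot\tfrac34\cdot\tfrac{10}9\,w^T\Gamma(H^p)=\tfrac{15}{16}\tr H^{p+1}.$$
By (\ref{pair}), a round can raise only if $\|H\|_2>16$, and then $\tr H^{p+1}>1$. Initially $\tr H^{p+1}\le(m\Theta^q)^{p+1}$, so the first run of consecutive raising rounds has length $O(q^2\log(m\Theta))$. After a shrinking round, (\ref{forty}) and $w'\le2w$ give $\tr H'^{\,p+1}\le m\,80^{p+1}$, so every later run has length $O(q)$.

\emph{The number of shrinking rounds.} Consider the first $J+1$ rounds that do not raise, where $J\ge1$, and number them $0,\ldots,J$. A subscript $j$ denotes the value at the beginning of round $j$. Rounds $0,\ldots,J-1$ shrink. For $0\le k<l\le J$, the bounds (\ref{conv}), (\ref{pair}) and (\ref{forty}) give
$$F(s,c+\Delta_k)-F(s,c+\Delta_l)\le w_k^T(\Delta_l-\Delta_k)\le w_k^T\Delta_l\le40T_l .$$
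Since raising does not increase $\Psi$, it follows from (\ref{shr}) that
\begin{equation}
\label{ends}
\sum_{j=k}^{l}T_j\le q(\Psi_k-\Psi_l)+T_l\le40q\,(T_k+T_l).
\end{equation}
Let $j_0=\lfloor J/2\rfloor$ and $\Sigma_i=\sum_{|j-j_0|\le i}T_j$ for $0\le i\le j_0$. Then (\ref{ends}) says that $\Sigma_i\le40q(\Sigma_i-\Sigma_{i-1})$, that is, $\Sigma_{i-1}\le(1-\frac1{40q})\Sigma_i$. We have $\Sigma_0>\tau$ because round $j_0$ shrinks. The first inequality in (\ref{ends}), with $k=0$ and $l=J$, gives $\Sigma_{j_0}\le2q\Psi_0\le2qm\Theta^q\tau$. Thus $j_0\le40q\ln(2qm\Theta^q)$ and $J=O(q^2\log(m\Theta))$. Adding the runs of raising rounds completes the proof.
\end{pf}

\begin{thm}
\label{main}
For every $A$, $b$ and $x_0$, the following statements hold together with probability at least $1-\delta$.
\begin{enumerate}[(i)]
\item For all $x\in\R^n$,
$$\N(A\bar x-b)\le70\sqrt q\,\Big(\N(Ax-b)+\frac{\|x_0-x\|_2}{K}\Big).$$
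\item For all $x$ with $Ax\le b$, we have $\|\bar x-x\|_2\le\|x_0-x\|_2$.
\item Algorithm \ref{alg1} uses $O(K\log^6(mK/\delta))$ products of $A$ or $A^T$ with a vector, and $O(m+n)$ further operations per product.
\end{enumerate}
\end{thm}

\begin{pf}
The case $\rho=0$ is trivial. Suppose that $k\le K$ iterations have been completed and that all their rounds were accurate. For $j\le k$, let $v_j,y_j,w_j,F_j$ be the values at $(s_j,c_j)$. They all vanish for $j=0$. By Lemma \ref{lemS}, $c_j=c_0+\Gamma(Y_j)$ with $0=Y_0\preceq Y_1\preceq\cdots\preceq Y_k$, and
\begin{equation}
\label{pay}
\tr Y_{j+1}-\tr Y_j\le w_{j+1}^T(c_{j+1}-c_j)+\tau\qquad(j<k).
\end{equation}
In (\ref{fun}) we have $v\le8w$ if $s_+^2\ge c/2$, and $v\le2^{1-q}\le1/m$ otherwise. So (\ref{sel}) and (\ref{unit}) give
\begin{equation}
\label{Hv}
\|H(v_j)\|_2\le8\cdot40+1\le400 .
\end{equation}

Fix $x\in\R^n$, and put $R=\|x_0-x\|_2$, $\nu=\N(Ax-b)$, $g_j=A^Ty_j$ and
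$$E_j=F_j+\frac1{2h}\|x_j-x\|_2^2 .$$
For $j<k$, let $\mathcal D_j$ be the sum over the entries of the quantity $\mathcal D$ in Lemma \ref{lemB}, taken at $(s_j,c_j)$ and $(s_{j+1},c_{j+1})$. By definition,
\begin{equation}
\label{dF}
F_{j+1}-F_j=y_{j+1}^T(s_{j+1}-s_j)-w_{j+1}^T(c_{j+1}-c_j)-\mathcal D_j .
\end{equation}
Lemma \ref{lemB} shows that $y_{j+1}-y_j=\diag(v_j+v_{j+1})^{1/2}\zeta$ for a vector with $\|\zeta\|_2^2\le5q\mathcal D_j$. Hence, by (\ref{Hv}),
\begin{equation}
\label{coco}
\frac h2\|g_{j+1}-g_j\|_2^2\le\frac h2\cdot800\cdot5q\,\mathcal D_j=\mathcal D_j .
\end{equation}
Since $2x_j-x_{j-1}=x_j-hg_j$ and $x_{j+1}=x_j-hg_{j+1}$, we have
\begin{align*}
y_{j+1}^T(s_{j+1}-s_j)&=g_{j+1}^T(x_j-x)-h\,g_{j+1}^Tg_j+y_{j+1}^T(Ax-b),\\
\frac{\|x_{j+1}-x\|_2^2-\|x_j-x\|_2^2}{2h}&=-g_{j+1}^T(x_j-x)+\frac h2\|g_{j+1}\|_2^2 .
\end{align*}
Moreover, by the Cauchy--Schwarz inequality, (\ref{Hv}) and the definition of $\N$,
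$$y_{j+1}^T(Ax-b)\le\big(v_{j+1}^T(s_{j+1})_+^2\big)^{1/2}\big(v_{j+1}^T(Ax-b)_+^2\big)^{1/2}\le20\nu\sqrt{2qF_{j+1}}\le\nu\sqrt{F_{j+1}/h}.$$
We combine these relations with (\ref{dF}) and (\ref{coco}), using $\frac12\|g_{j+1}\|_2^2-g_{j+1}^Tg_j\le\frac12\|g_{j+1}-g_j\|_2^2$. The result is
\begin{equation}
\label{energy}
E_{j+1}+w_{j+1}^T(c_{j+1}-c_j)\le E_j+\nu\sqrt{F_{j+1}/h}.
\end{equation}

Let $Q=\max_{j\le k}(F_j+\tr Y_j)$. Summing (\ref{energy}) and using (\ref{pay}) with $K\tau=\rho^2$, we get
$$Q\le\frac{R^2}{2h}+\rho^2+K\nu\sqrt{Q/h},\qquad\text{and so}\qquad\sqrt Q\le\frac{R+K\nu}{\sqrt h}+\rho .$$
In (\ref{fun}) we always have $s_+^2\le2c+2f$, because $s_+^2>2c$ implies $v\ge2^{q-1}\ge q$. Let $\omega\ge0$ satisfy $\|H(\omega)\|_2\le1$. Its entries are at most $1$ by (\ref{unit}), so (\ref{pair}) gives
$$\omega^T(s_j)_+^2\le2\omega^Tc_0+2\omega^T\Gamma(Y_j)+2F_j\le2\rho^2+2Q .$$
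As the rows have unit norm, (\ref{unit}) also gives $\rho\le R+\nu$. We conclude that
\begin{equation}
\label{Ns}
\N(s_j)\le\sqrt2\,(h^{-1/2}+2)(R+K\nu)\le70\sqrt q\,(R+K\nu)\qquad(j\le k).
\end{equation}

Next we bound the work in iteration $k+1$ when $k<K$. Take $x=x_0$, so that $R=0$ and $\nu\le\sqrt m\,\rho$. Then (\ref{Ns}) gives $\|(s_j)_+\|_\infty\le70K\sqrt{qm}\,\rho$ for $j\le k$. By (\ref{Hv}) and (\ref{unit}), $\|x_j-x_{j-1}\|_2\le h\|y_j\|_1\le400hm\|(s_j)_+\|_\infty$. Therefore
$$\|(s_{k+1})_+\|_\infty\le\|(s_k)_+\|_\infty+\rho+\|2x_k-x_{k-1}-x_0\|_2\le(mK)^{O(1)}\rho .$$
Since $c_k\ge c_0$, Lemma \ref{lemS} applies to the next call of Algorithm \ref{alg2} with $\Theta=(mK)^{O(1)}$.

By induction on $k$, there is a number $N_0=O(Kq^3\log(mK))$ such that Algorithm \ref{alg1} terminates within $N_0$ rounds unless one of its first $N_0$ rounds is inaccurate. The latter event has probability at most $2m\xi N_0$, which is at most $\delta$ when $C$ is large enough. Assume that it does not occur. Each round uses $O(qd)$ products and $O(qd(m+n))$ further operations, which proves (iii). Since $A\bar x-b=s_K/K$, the bound (\ref{Ns}) proves (i).

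Finally, let $Ax\le b$. Then $\nu=0$, and (\ref{energy}) shows that $E_j\le E_0$. Thus $\|x_j-x\|_2\le R$ for all $j$. The output
$$\bar x=\frac1K\Big(x_{K-1}+\sum_{j=1}^{K-1}x_j\Big)$$
is a convex combination of these iterates, which proves (ii).
\end{pf}

\section{Convergence for linear systems}\label{sec3}
We now return to (\ref{sys}) and write it as the $2m$ inequalities $Ax\le b$ and $-Ax\le-b$. Fix $0<\varepsilon,\delta\le\frac12$ and let $L=\lceil\log_2(1/\varepsilon)\rceil$. The \emph{restarted} \texttt{CSBK} method proceeds in phases $j=1,2,\ldots$. Phase $j$ runs Algorithm \ref{alg1} $L$ times, with $K=2^j$ and failure probability $\delta/(2^jL)$, and each run starts from the output of the preceding one. No estimate of $\kappa_\star$ is used.

\begin{thm}
\label{thmA}
Let (\ref{sys}) be consistent, let $x_\star=A^\dag b$, and let $x_0$ lie in the column space of $A^T$. With probability at least $1-\delta$, the errors of the successive outputs $\bar x$ of the restarted \texttt{CSBK} method never increase, and
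$$\|\bar x-x_\star\|_2\le\varepsilon\|x_0-x_\star\|_2$$
holds after $O(\kappa_\star L\sqrt{\log m})$ iterations. Besides the row norms of $A$, these iterations need
$$O\big(\kappa_\star L\log^7(m\kappa_\star L/\delta)\big)$$
products with $A$ or $A^T$. The total number of operations is $\widetilde O(\nnz(A)\,\kappa_\star\log(1/\varepsilon))$.
\end{thm}

\begin{pf}
The failure probabilities of all runs add up to $\delta$, so we may assume that the conclusions of Theorem \ref{main} hold in every run. By part (ii) the error never increases. All iterates stay in the column space of $A^T$, so for every positive diagonal $D$,
$$\|\bar x-x_\star\|_2\le\kappa(DA)\frac{\|D(A\bar x-b)\|_2}{\|DA\|_2}\le\sqrt2\,\kappa(DA)\,\N(\bar r).$$
Here $\bar r$ is the residual of the $2m$ inequalities at $\bar x$, and the second bound follows by scaling both groups of inequalities by $D$. We take the infimum over $D$ and apply part (i) with $x=x_\star$. For a run that starts from a point $x'$, this gives
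$$\|\bar x-x_\star\|_2\le\frac{100\sqrt q\,\kappa_\star}{K}\,\|x'-x_\star\|_2,\qquad q=\lceil\log_2(2m)\rceil+1 .$$
So every run of the first phase with $2^j\ge200\sqrt q\,\kappa_\star$ halves the error, and the required accuracy is reached by the end of that phase. Up to that point at most $2^{j+1}L=O(\kappa_\star L\sqrt q)$ iterations are performed. Part (iii) gives their cost.
\end{pf}

The method never looks at individual entries of $A$ once the row norms are known. It can therefore be applied to a square root of a positive definite matrix that is never formed. We write $\|z\|_M=(z^TMz)^{1/2}$.

\begin{thm}
\label{thmM}
Let $M\in\R^{n\times n}$ be symmetric positive definite, let $z_\star=M^{-1}g$, and let $B\in\R^{n\times m}$ have rank $n$ and no zero column. Put
$$\chi=\inf_D\frac{\lambda_{\max}(BD^2B^TM)}{\lambda_{\min}(BD^2B^TM)},$$
where $D$ ranges over the positive diagonal matrices. Suppose that the diagonal of $B^TMB$ is given. Then, with probability at least $1-\delta$, the restarted \texttt{CSBK} method produces $z$ with $\|z-z_\star\|_M\le\varepsilon\|z_\star\|_M$ after
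$$O\big(\sqrt\chi\,L\log^7(m\chi L/\delta)\big)$$
products with $M$, $B$ or $B^T$, and $O(m)$ further operations per product. For $B=I$, we have $\chi=\inf_D\kappa(DMD)$, the condition number of $M$ under the best diagonal preconditioner.
\end{thm}

\begin{pf}
Apply Theorem \ref{thmA} to $A=B^TM^{1/2}$, $b=B^Tg$ and $x_0=0$. The solution is $x_\star=M^{1/2}z_\star$. The matrix $(DA)^T(DA)$ is similar to $BD^2B^TM$, so $\kappa_\star=\sqrt\chi$. The squared row norms of $A$ are the diagonal entries of $B^TMB$. We represent every vector $x\in\R^n$ in Algorithms \ref{alg1} and \ref{alg2}, including the columns of $Z$, by $z=M^{-1/2}x$. Then $A^Ty$ is represented by $By$, while $Ax=B^TMz$ and $\|x\|_2^2=z^TMz$. So all steps can be carried out with products by $M$, $B$ and $B^T$. Finally, $\|x-x_\star\|_2=\|z-z_\star\|_M$.
\end{pf}

\begin{table}[ht]
\centering
\caption{Bounds on the cost of halving the error, in passes over the matrix and up to logarithmic factors.}
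\label{table1}
\begin{tabular}{|l|c|c|}
\hline
Method & Consistent system (\ref{sys}) & Positive definite system\\ \hline
\texttt{MWRK}, one pass per step \cite{DuGao} & $n\kappa_\star^2$ & --\\ \hline
\texttt{CG} after normalization \cite{Sluis,JLMST} & $\sqrt m\,\kappa_\star$ & $\chi$\\ \hline
Computing a scaling, then \texttt{CG} \cite{JLMST,JLMSST} & $\kappa_\star^3$ & $\chi^{3/2}$\\ \hline
\texttt{CG} with the best scaling given & $\kappa_\star$ & $\sqrt\chi$\\ \hline
\texttt{CSBK} (Theorems \ref{thmA} and \ref{thmM}) & $\kappa_\star$ & $\sqrt\chi$\\ \hline
\end{tabular}
\end{table}

Table \ref{table1} compares these results with the earlier bounds. Its last two rows agree, so not knowing the best scaling costs only logarithmic factors in these bounds.

\begin{rmk}
The exponent of $\chi$ in Theorem \ref{thmM} cannot be lowered. Up to logarithmic factors, randomized methods that see a matrix with $I\preceq M\preceq\gamma I$ only through products need $\sqrt\gamma$ products in the worst case \cite{BHSW}. Knowing the diagonal does not help. Indeed, with $\alpha=(\gamma+1)/2$, the matrix
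$$M'=\begin{pmatrix}\alpha I&M-\alpha I\\ M-\alpha I&\alpha I\end{pmatrix}$$
has a constant diagonal and eigenvalues in $[1,\gamma]$, so its value of $\chi$ is at most $\gamma$. A product with $M'$ costs two products with $M$, and the solution for the right-hand side $(g,g)$ is $(M^{-1}g,M^{-1}g)$.
\end{rmk}

\begin{rmk}
The proof of Theorem \ref{thmA} also applies to a feasible system of inequalities with solution set $P$. Suppose that $\mu\ge1$ and $\operatorname{dist}(x,P)\le\mu\,\N(Ax-b)$ for all $x$. Then, with probability at least $1-\delta$, the distance to $P$ is reduced by the factor $\varepsilon$ in $O(\mu L\sqrt{\log m})$ iterations. One may take for $\mu$ the infimum over $D$ of $\|DA\|_2$ times the Euclidean Hoffman constant \cite{Hoffman} of $DA$.
\end{rmk}

\begin{rmk}
Unlike the algorithms of \cite{JLMST,JLMSST}, the \texttt{CSBK} method does not return a scaling that can be reused for other right-hand sides. It does not cover independent scalings of rows and columns. When $n$ is so small that an $n\times n$ factorization is cheap, sketching followed by a direct solve \cite{CW} removes the dependence on the condition number altogether. The constants and logarithmic powers above are large and have not been optimized. We report no numerical experiments and make no claim about floating-point behaviour.
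\end{rmk}

\end{document}
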